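# When Rules are Real: With a Binary Predicate, Real-Valued Probabilistic Logic Programs Represent Every Positive Exchangeable Distribution on a Fixed Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchman and Poole showed that negation-free probabilistic logic programs (PLPs) with real parameters cannot approximate some distributions over one unary predicate, and proposed complex parameters instead. For a single population, we determine exactly which vocabularies have this defect. If some predicate has arity at least two, then for every fixed population size, real-valued PLPs represent every positive exchangeable distribution exactly, without auxiliary variables. If the largest arity is one, they miss an open set of distributions at every large size. At large sizes, the positive result fails if parameters must be at most 1, or if programs must be in broadcast canonical form. With one auxiliary propositional atom, real parameters below 1 represent every positive exchangeable distribution as a marginal, for every vocabulary and any fixed populations.

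## 1 INTRODUCTION

Probabilistic logic programs describe a distribution by attaching independent noise to logical rules. This idea underlies ICL (Poole, 1997), Prism (Sato & Kameya, 1997) and ProbLog (De Raedt et al., 2007). A program without constants treats all individuals alike, so its distribution is exchangeable. A basic question about the language is which exchangeable distributions it can reach.

Buchman & Poole (2016, 2017a) showed that ordinary rule probabilities do not reach them all, and that negative ones reach more. Buchman & Poole (2017b) then found distributions, over one unary predicate and four individuals, that no real-valued PLP approximates. They proved that complex parameters represent almost all distributions, even in a restricted language called the Broadcast Canonical Form (BCF), and concluded that complex values are essential. Their negative result concerns a single vocabulary, in which individuals are not related to each other. It leaves open what happens for graphs and richer structures.

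One might expect richer vocabularies to be harder. We prove the opposite. **Over one population of any fixed size, a single predicate of arity at least two lets real-valued PLPs represent every positive exchangeable distribution exactly**, whatever other predicates are present (Theorem 2). Conversely, the obstruction affects every vocabulary whose largest arity is one (Theorem 1). The positive result extends to several populations when every two of them, equal or not, are linked by a predicate.

**Table 1:** Which languages are fully expressive, for one population of size $n$ and at least one predicate of positive arity. "Yes" holds for all $n$. "No" means that an open set of distributions is missed for all large $n$.

| range of $p$ | BCF | PLP, largest arity 1 | PLP, largest arity $\ge2$ | PLP with one auxiliary atom |
|---|---|---|---|---|
| $(-\infty,1]$ | no (Thm 1) | no (Thm 1) | no (Thm 3) | **yes** (Thm 4) |
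| $(-\infty,+\infty)$ | no (Thm 1) | no (Thm 1) | **yes** (Thm 2) | **yes** (Thm 4) |

Table 1 also shows what the positive result depends on. It needs parameters above 1. It also needs the parameters that BCF discards: although redundant over the complex numbers, they are what makes a real solution possible. If one auxiliary atom is allowed, negative probabilities suffice and the parameters have a closed form.

Negative weights have long been used to cancel unwanted terms (Díez & Galán, 2003; Van den Broeck et al., 2013; Buchman & Poole, 2016), and Theorem 4 uses that device. Kuželka (2020) introduced complex weights in Markov logic, under a different notion of expressiveness in which the formulas are fixed. Our starting equations rearrange Theorem 1 of Buchman & Poole (2017b). Triangular systems of the same kind are classical for the final outcome of an epidemic (Ball, 1986; Lefèvre & Picard, 1990).

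## 2 PROGRAMS

We use the language of Buchman & Poole (2017b). There are disjoint, finite, nonempty **populations** $\Omega_1,\dots,\Omega_s$, with union $\Omega$. A **vocabulary** is a finite set of predicates, each argument of which ranges over one population. Let $V$ be the set of ground atoms. An **interpretation** is the set $I\subseteq V$ of its true atoms. We write $I+v$ and $I-v$ for adding and removing an atom.

A **rule** is $p: head\leftarrow body$, where the head is an atom and the body is a conjunction of atoms. There are no negations or constants, and distinct logical variables denote distinct individuals. A **PLP** $R$ is a finite set of rules. As in Proposition 1 of Buchman & Poole (2017b), a rule has one ground instance for each resulting pair of a head and a set of body atoms. Instances whose head occurs in their body have no effect and are dropped.

Each ground rule independently appears with weight $p$ or is absent with weight $1-p$. The number $\mathrm P^R(I)$ is the total weight of the choices whose least model is $I$. It is a polynomial in the parameters, so it is defined for all real $p$. A **BCF** PLP has the same parameter on all ground rules with the same body, for all possible heads.

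### 2.1 EXPRESSIVENESS

Let $G$ be the group of permutations of $\Omega$ that preserve each population. It acts on atoms and interpretations. A distribution is **exchangeable** if it is $G$-invariant, and **positive** if every interpretation has positive probability.

For a given vocabulary and populations, we call a language **fully expressive** if it represents every positive exchangeable distribution exactly. We say that it **misses an open set** if it represents no member of some nonempty open set of positive exchangeable distributions. Members of that set cannot be approximated arbitrarily well either.

### 2.2 TABLES

For $v\notin I$, let

$$Q_v(I)=\prod_{(p:\ v\leftarrow S),\ S\subseteq I}(1-p),$$

where the product is over ground rules. We call $Q$ the **table** of the program. It is **invariant**: $Q_{gv}(gI)=Q_v(I)$ for all $g\in G$. When its entries are nonzero, we write $x_v(I)=1/Q_v(I)$, and specify a table by either $Q$ or $x$.

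**Lemma 1.**
1. *If $\mathrm P^R$ is positive, the table of $R$ has no zero entry.*
2. *Every invariant table of nonzero reals is the table of a real-valued PLP. If its entries are positive, all parameters can be taken below 1.*
3. *Suppose the table of $R$ has no zero entry. Then $\mathrm P^R=\mathrm P$ if and only if*

$$\sum_{I\subseteq J}T(I,J)=1\ \text{ for all }J\subseteq V,\qquad\text{where }\ T(I,J)=\mathrm P(I)\prod_{v\in V\setminus J}x_v(I).\tag{1}$$

*Proof.* Let $R_J$ be the ground program over $J$ consisting of the rules whose head and body lie in $J$. Theorem 1 of Buchman & Poole (2017b) states that the probabilities of any ground program sum to 1, and that

$$\mathrm P^R(I)=\mathrm P^{R_I}(I)\prod_{v\in V\setminus I}Q_v(I).$$

This gives part 1. Applying it also to $R_J$ gives $\mathrm P^{R_J}(I)=\mathrm P^R(I)\prod_{v\notin J}x_v(I)$ for $I\subseteq J$. Summing over $I$ shows that $\mathrm P^R$ solves (1). The system is triangular in $\mathrm P$ with nonzero diagonal, so its solution is unique. This proves part 3.

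For part 2, give the ground rule $v\leftarrow S$ the parameter $p$ defined by

$$1-p=\prod_{S'\subseteq S}Q_v(S')^{(-1)^{|S\setminus S'|}}.$$

By Möbius inversion these rules have table $Q$. The parameter is constant on each $G$-orbit of ground rules. Each orbit is the grounding of one rule, obtained by replacing individuals with logical variables. □

We will often use the identity $T(I,J+v)=T(I,J)\,Q_v(I)$, for $v\notin J$.

## 3 UNARY PREDICATES AND BCF: NOT FULLY EXPRESSIVE

The counterexample of Buchman & Poole (2017b) rests on the fact that an even power of a real number is nonnegative. In (1), this can force every term of an equation to be nonnegative. Comparing three such equations gives a general obstruction.

**Theorem 1.** *Fix a vocabulary in which $\Omega_1$ occurs, and fix the sizes of any other populations. For all sufficiently large $n=|\Omega_1|$:*
1. *If no predicate has two arguments from $\Omega_1$, real-valued PLPs miss an open set.*
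2. *If $\Omega_1$ is the only population, real-valued BCF PLPs miss an open set, whatever the arities.*

*Proof.* Let $Z$ be the set of atoms that mention no individual of $\Omega_1$, and let $r=|Z|$. In part 1, let $u_1(a),\dots,u_m(a)$ be the atoms that mention $a\in\Omega_1$, listed in the same way for every $a$. In part 2, let $m=1$, and let $u_1(a)$ be a fixed predicate of positive arity with all its arguments equal to $a$. Neither $r$ nor $m$ depends on $n$. For $U\subseteq\Omega_1$, put

$$J(U)=Z\cup\{u_i(a):a\in U,\ i\le m\}.$$

For $I\subseteq J(\Omega_1)$, let $k(I)$ be the number of individuals of $\Omega_1$ that $I$ mentions.

Let $h=n$ in part 1, and $h=|V|-r\ge n$ in part 2. Any program of the stated kind that represents a positive $\mathrm P$ satisfies

$$T(I,J(U))=\mathrm P(I)\,\xi(I)^{h-|U|}\qquad(I\subseteq J(U),\ |U|<n)\tag{2}$$

for some nonzero reals $\xi(I)$. In part 1, take $\xi(I)=\prod_i x_{u_i(a)}(I)$ for an individual $a$ not mentioned by $I$. By invariance, the choice of $a$ does not matter. In part 2, take $\xi(I)=x_v(I)$, which in a BCF PLP does not depend on $v$.

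Consider the positive exchangeable distributions such that, for $I\subseteq J(\Omega_1)$,

$$\mathrm P(I)<(2^{-r}/10)^{h/2}\ \text{ if }k(I)=0,\qquad \mathrm P(I)>(3/4)^{(n-3)/2}\ \text{ if }1\le k(I)\le3.$$

There are at most $2^{r+3m}n^3$ interpretations of the second kind, so this open set is nonempty for large $n$. Suppose that one of its members is represented.

Average the equations for $J(U)$ over all $U$ of size $j\le 5$. This gives

$$\sum_{I\subseteq J(\Omega_1),\ k(I)\le j}\tau_j(I)=1,\qquad \tau_j(I)=\mathrm P(I)\,\xi(I)^{h-j}\binom{j}{k(I)}\Big/\binom{n}{k(I)}.$$

Choose $l\in\{2,3\}$ with $h-l$ even. For $|U|\in\{l-2,l,l+2\}$, the terms (2) are nonnegative and sum to 1, so each is at most 1.

If $k(I)=0$, then $\mathrm P(I)\xi(I)^{h-l+2}\le1$, and hence

$$\tau_l(I)\le \mathrm P(I)^{2/(h-l+2)}\le\mathrm P(I)^{2/h}<2^{-r}/10.$$

The terms $\tau_l(I)$ with $1\le k(I)\le l$ therefore sum to more than $9/10$. For each such $I$, the bound $\mathrm P(I)\xi(I)^{h-l}\le1$ gives $\xi(I)^2<4/3$. Also $\binom{l+2}{k}/\binom lk\ge5/3$ for $1\le k\le l$. Thus

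$$1=\sum_I\tau_{l+2}(I)>\frac9{10}\cdot\frac34\cdot\frac53=\frac98,$$

a contradiction. □

## 4 REAL-VALUED PLPS OVER GRAPHS

**Definition 1.** *A vocabulary is **linked** if, for all $i\le j$, some predicate of arity at least two has $\{\Omega_i,\Omega_j\}$ as the set of populations of its arguments.*

With one population, this just says that some predicate has arity at least two.

Throughout this section the vocabulary is linked and $|\Omega|\ge2$. Choose one such predicate for each $i\le j$. For $a\in\Omega_i$ and $b\in\Omega_j$, let $(a,b)$ denote the following atom of that predicate. If $i=j$, its first argument is $a$ and the others are $b$. If $i<j$, its $\Omega_i$-arguments are $a$ and its $\Omega_j$-arguments are $b$.

Let $\Gamma\subseteq V$ be the set of these atoms. It consists of the **loops** $D=\{(a,a):a\in\Omega\}$ and the **edges** $E=\Gamma\setminus D$. Any two distinct individuals are joined by an edge in at least one direction. With one population, $\Gamma$ is simply $\Omega\times\Omega$.

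Order $\Omega$ linearly, one population after another, and put $I_*=\{(a,b):a<b\}$. Only the identity of $G$ fixes $I_*$.

For $I\subseteq\Gamma$, let $N(I)=\{a:(a,a)\notin I\}$ be its set of **unmarked** individuals. An edge of $E$ is **exposed** for $I$ if it has an endpoint in $N(I)$. We call $J\subseteq\Gamma$ **protected** if both of the following hold:

- $J$ contains no edge that is exposed for $J$;
- either $|N(J)|\ge2$, or $J$ contains no edges.

Thus $\emptyset$ and $D$ are protected, and $\Gamma$ is not.

We solve a more general system than (1), because Section 5 will need other right-hand sides and some negative masses.

**Proposition 1.** *Let $H$ be a subgroup of $G$, and let $\mu,\beta$ be $H$-invariant real functions on the proper subsets of $\Gamma$. Suppose that $\mu$ is nowhere zero, that $\mu$ is positive outside the $H$-orbit of $I_*$, and that $\beta$ is positive on protected sets. Then there are $H$-invariant nonzero reals $x_v(I)$, for $I\subsetneq\Gamma$ and $v\in\Gamma\setminus I$, such that $T(I,J)=\mu(I)\prod_{v\in\Gamma\setminus J}x_v(I)$ satisfies*

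$$\sum_{I\subseteq J}T(I,J)=\beta(J)\qquad\text{for all }J\subsetneq\Gamma,\tag{3}$$

$$\sum_{I\subseteq J}|T(I,J)|\le2\beta(J)\qquad\text{for all protected }J.\tag{4}$$

The proof occupies the rest of this section. Define the **residual**

$$F(J)=\beta(J)-\sum_{I\subsetneq J}T(I,J).$$

Equation (3) for $J$ says that

$$F(J)\prod_{v\in\Gamma\setminus J}Q_v(J)=\mu(J).\tag{5}$$

Once (5) holds for $I$, we have $T(I,J)=F(I)\prod_{v\in J\setminus I}Q_v(I)$.

Symmetry may force the product in (5) to be a square, so we must control the sign of $F(J)$. For protected $J$, we make the earlier terms small. Put $\eta=2^{-|\Gamma|-1}\min\{\beta(J):J\text{ protected}\}$. We will ensure that

$$|T(I,J)|<\eta\qquad\text{whenever }I\subsetneq J\text{ and }J\text{ is protected.}\tag{6}$$

This gives $\beta(J)/2<F(J)<3\beta(J)/2$ and, together with (3), implies (4). For every other $J$ whose sign matters, we arrange for some earlier terms to be large and negative.

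### 4.1 AT LEAST TWO UNMARKED INDIVIDUALS

The next lemma shows that these two aims are compatible. It uses edges between two unmarked individuals, which have no counterpart in a unary vocabulary.

**Lemma 2.** *For the sets $I\subseteq\Gamma$ with $|N(I)|\ge2$, there are $G$-invariant weights $w_v(I)$, $v\in\Gamma\setminus I$, such that:*
1. *$\sum_{v\in\Gamma\setminus I}w_v(I)=0$;*
2. *$w_v(I)=1$ if $v$ is an edge exposed for $I$, and $w_v(I)<1$ otherwise;*
3. *$\sum_{v\in J\setminus I}w_v(I)<0$ for every protected $J\supsetneq I$.*

*Proof.* Write $N=N(I)$. Split $E\setminus I$ into the set $B$ of exposed edges and the set $C$ of other edges. Each edge of $B$ divides one unit of charge equally among its unmarked endpoints. Let $\mathrm{ch}(M)$ be the total charge received by $M\subseteq N$. With $\varepsilon=1/(2|\Gamma|)$, put

$$w_v(I)=\begin{cases}1&v\in B,\\ -\varepsilon&v\in C,\\ -\mathrm{ch}(\{a\})+\varepsilon|C|/|N|&v=(a,a),\ a\in N.\end{cases}$$

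Parts 1 and 2 follow from $\mathrm{ch}(N)=|B|$ and $\varepsilon|C|<1/2$.

For part 3, let $M=N\setminus N(J)$. If $M=\emptyset$, then $J\setminus I$ is a nonempty subset of $C$, and the sum is negative.

Suppose $M\ne\emptyset$. No edge of $J$ touches $N(J)$, so each edge of $J\cap B$ gives all its charge to $M$. We find one more edge that charges $M$. If $N(J)\neq\emptyset$, take an edge joining $M$ and $N(J)$. If $N(J)=\emptyset$, then $J=D$ and $M=N$, and we take an edge joining two members of $M$. In either case the edge lies in $B\setminus J$ and gives $M$ at least $1/2$. Hence

$$\sum_{v\in J\setminus I}w_v(I)\le|J\cap B|-\mathrm{ch}(M)+\varepsilon|C|\le-\tfrac12+\varepsilon|C|<0.\qquad\square$$

We also need signs $\sigma_v(I)$ for these sets $I$. Put $\sigma_v(I)=-1$ on $B$ and $\sigma_v(I)=+1$ on $C$. Give a missing loop $(a,a)$ the sign $(-1)^j$, where $j$ is the number of edges of $B$ whose first unmarked endpoint is $a$. The product of all these signs is $+1$. If $\mu(I)<0$, then $I=gI_*$ for a unique $g\in H$, and we reverse the sign of the loop at $g(\min\Omega)$. The resulting signs are $H$-invariant, and their product is the sign of $\mu(I)$.

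We now choose the entries of the sets with $|N(I)|\ge2$, by induction on $\ell=|I|$. This family is closed under subsets. Suppose that its members of size below $\ell$ satisfy (5), and satisfy (6) in the role of $I$. Suppose also that its members of size $\ell$ have positive residuals. This holds for $\ell=0$, since $F(\emptyset)=\beta(\emptyset)>0$.

For the members $I$ of size $\ell$, set

$$Q_v(I)=\sigma_v(I)\left(\frac{|\mu(I)|}{F(I)}\right)^{1/|\Gamma\setminus I|}t^{\,w_v(I)},$$

with a common $t>1$. Part 1 of Lemma 2 gives (5). Part 3 gives (6) for all large $t$.

Let $J$ be a member of size $\ell+1$. If $J$ is protected, then $F(J)>0$ by (6). Otherwise $J$ contains an exposed edge, and

$$F(J)=(\text{terms independent of }t)-\sum_{v\in J}F(J-v)\,Q_v(J-v).$$

An edge $v\in J$ is exposed for $J$ exactly when it is exposed for $J-v$. Each such edge adds a positive multiple of $t$ to $F(J)$. By part 2 of Lemma 2, every other $v$ adds $o(t)$. So $F(J)>0$ for large $t$. There are finitely many conditions, so one $t$ meets them all, and the induction continues.

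### 4.2 NO UNMARKED INDIVIDUALS

The remaining proper subsets of $\Gamma$ are of two kinds. Those with no unmarked individual are $\Gamma\setminus K$, for $\emptyset\ne K\subseteq E$. Those with exactly one unmarked individual we call **helpers**, and write as

$$[L,a]=\Gamma\setminus\big(L+(a,a)\big),\qquad L\subseteq E,\ a\in\Omega.$$

The function $\mu$ is positive on both kinds. For $K\subseteq L$,

$$T([L,a],\Gamma\setminus K)=\mu([L,a])\prod_{e\in K}x_e([L,a]).\tag{7}$$

This does not involve the helper's entry for its missing loop. We save that entry for the helper's own equation, and use its edge entries to control the residuals $F(\Gamma\setminus K)$. To do so, we give each orbit of sets $K\ne E$ a helper of its own.

**Lemma 3.** *Choose a representative $K$ of each $H$-orbit of sets with $\emptyset\ne K\subsetneq E$. One can assign to each representative a helper $I_K=[L,a]$ with $L\supseteq K$, and a set $O_K\subseteq K$ of odd size, such that:*
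1. *every element of $H$ that fixes $I_K$ also fixes the sets $K$ and $O_K$;*
2. *different representatives receive helpers in different $H$-orbits.*

*Proof.* View $K$ as a directed graph on $\Omega$. There are three cases.

(a) Some $a$ has odd out-degree in $K$. Take $I_K=[K,a]$, and let $O_K$ be the edges of $K$ leaving $a$.

(b) All out-degrees are even, but some $a$ has odd in-degree. Take $I_K=[K,a]$, and let $O_K$ be the edges of $K$ entering $a$.

(c) All in-degrees and out-degrees are even. Choose $e=(b,c)\in E\setminus K$ and $f\in K$ with a common endpoint. Such a pair exists: if an arbitrary pair is disjoint, an edge joining them can replace one of the two. If $f$ has an endpoint outside $\{b,c\}$, call it $a$. Otherwise let $a=c$. Take $I_K=[K+e,a]$ and $O_K=\{f\}$.

Part 1 is immediate in cases (a) and (b). In case (c), $b$ is the only individual of odd out-degree in $K+e$, and $c$ is the only one of odd in-degree. A permutation fixing $I_K$ therefore fixes $a$, $b$ and $c$. Hence it fixes $e$, $f$ and $K$.

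For part 2, we recover $K$ from its helper $[L,a]$. If $a$ has odd out-degree in $L$, or all out-degrees in $L$ are even, then $K=L$. Neither happens in case (c), because there $a\ne b$. In that case we read $b$ and $c$ from the degrees, and $K=L-(b,c)$. This recovery commutes with $H$, so helpers in the same orbit come from sets in the same orbit. □

Let $y$ be the vector of the helpers' edge entries $x_e([L,a])$, with one coordinate for each $H$-orbit of pairs $(e,[L,a])$. For the moment we allow zero coordinates.

Given $y$, process the nonempty sets $K\subseteq E$ by decreasing size. Compute $F(\Gamma\setminus K)$ from Section 4.1, from (7), and from the sets already processed. If it is positive, satisfy (5) by setting

$$x_e(\Gamma\setminus K)=\left(\frac{F(\Gamma\setminus K)}{\mu(\Gamma\setminus K)}\right)^{1/|K|}\qquad(e\in K).$$

Call $y$ **good** if all these residuals are positive, and $|T(I,D)|<\eta$ for every helper $I\subseteq D$. Each step is continuous where the earlier residuals are positive, so the good vectors form an open set.

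**Lemma 4.** *A good vector exists.*

*Proof.* For each representative $K$, with $I_K=[L,a]$, put

$$x_e(I_K)=\begin{cases}-t_K&e\in O_K,\\ t_K&e\in K\setminus O_K,\\ 0&e\in L\setminus K,\end{cases}$$

where $t_K>0$. Extend this along $H$-orbits, which is consistent by Lemma 3. Set all other coordinates of $y$ to zero.

Every helper then contributes zero to the equation for $D=\Gamma\setminus E$. Since $D$ is protected, Section 4.1 gives $F(D)>0$.

By (7), the helper $gI_K$ contributes to the equation for $\Gamma\setminus K'$ only if $K'\subseteq gK$. When $K'=gK$, it contributes $-\mu(I_K)t_K^{|K|}$, because $|O_K|$ is odd. So $F(\Gamma\setminus K)$ is a positive multiple of $t_K^{|K|}$, plus a quantity that depends only on the $t_{K'}$ with $|K'|>|K|$. Choose the $t_K$ large enough, in order of decreasing $|K|$. □

### 4.3 EXACTLY ONE UNMARKED INDIVIDUAL

It remains to solve the helpers' own equations with nonzero entries. By Lemma 4, the good vectors with no zero coordinate form a nonempty open set. For such vectors, the residuals of the helpers are given recursively by

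$$F([L,a])=\beta([L,a])-\sum_{\substack{I\subseteq[L,a]\\ |N(I)|\ge2}}T(I,[L,a])-\sum_{L\subsetneq L'\subseteq E}F([L',a])\prod_{e\in L'\setminus L}Q_e([L',a]).$$

The first two terms are already fixed. So $F([L,a])$ is a polynomial in the reciprocals of the coordinates of $y$, and helpers in the same $H$-orbit have the same polynomial.

We show by downward induction on $|L|$ that none of these polynomials is zero. If $L=E$, the helper is protected, and its residual is a positive constant. Otherwise pick $e\in E\setminus L$, and consider the variable $Q_e([L+e,a])$. It occurs only in terms with $|L'|=|L|+1$, and not in their factors $F([L',a])$. Hence $F([L,a])$ is affine in this variable, with coefficient $-jF([L+e,a])$ for some integer $j\ge1$. By induction, that coefficient is a nonzero polynomial.

A finite product of nonzero polynomials cannot vanish on a nonempty open set. So there is a good $y$, with no zero coordinate, for which every helper has nonzero residual. Fix it. For each helper $I=[L,a]$, set

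$$x_{(a,a)}(I)=\frac{F(I)}{\mu(I)\prod_{e\in L}x_e(I)}.$$

All entries are now real, nonzero and $H$-invariant, and (5) holds for every $J\subsetneq\Gamma$.

Finally, consider a proper subset $I$ of a protected set $J$. Either $|N(I)|\ge2$, or $I$ is a helper and $J=D$. Bound (6) holds by Section 4.1 in the first case, and because $y$ is good in the second. This completes the proof of Proposition 1. □

## 5 GENERAL RELATIONAL PLPS: FULLY EXPRESSIVE

We now add the remaining atoms. The interpretation $I_*$ has no symmetry, so we can use it to correct the signs they require. Bound (4) keeps these corrections from disturbing the protected equations.

**Theorem 2.** *For every linked vocabulary and all fixed population sizes, every positive exchangeable distribution is represented exactly by a real-valued PLP without auxiliary variables.*

*Proof.* Let $\mathrm P$ be the distribution. By Lemma 1, it suffices to find an invariant table of nonzero reals that satisfies (1). In this proof $T$ is as in (1).

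If $|\Omega|=1$, then $G$ is trivial. Order the atoms, and let $Q_v(I)$ be the conditional probability that $v$ is false, given that the earlier atoms are as in $I$. In the chain-rule expansion of $T(I,J)$, the factors for $v\notin J$ cancel, and what remains sums to 1 over $I\subseteq J$.

Now let $|\Omega|\ge2$ and $W=V\setminus\Gamma$. Write interpretations as $I\cup X$, with $I\subseteq\Gamma$ and $X\subseteq W$. We process the $G$-orbits of sets $X$ by increasing size. For each $X$, we choose the entries of all the interpretations $I\cup X$ so that (1) holds for every $J\cup X$ with $J\subseteq\Gamma$, and

$$\sum_{I\subseteq J}|T(I\cup X,J\cup Y)|\le2^{-|W|-1}\qquad\text{for protected }J\text{ and }X\subsetneq Y\subseteq W.\tag{8}$$

Take a representative $X$, and let $H$ be its stabilizer in $G$. It suffices to choose $H$-invariant entries, since these extend uniquely to the orbit of $X$. For $J\subseteq\Gamma$, put

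$$\beta(J)=1-\sum_{X'\subsetneq X}\ \sum_{I\subseteq J}T(I\cup X',J\cup X).$$

This function is already determined and is $H$-invariant. By (8) for the sets $X'$, we have $1/2\le\beta(J)\le3/2$ for protected $J$. The equations to be solved are

$$\sum_{I\subseteq J}T(I\cup X,J\cup X)=\beta(J)\qquad(J\subseteq\Gamma).\tag{9}$$

**Case $X=W$.** Apply Proposition 1 with $\mu(I)=\mathrm P(I\cup W)$. This gives (9) for $J\ne\Gamma$. The equation for $J=\Gamma$ says that $\mathrm P$ sums to 1. Condition (8) is vacuous.

**Case $X\ne W$.** Let $k=|W\setminus X|$, and fix $u_0\in W\setminus X$. For $I\subsetneq\Gamma$ and $u\in W\setminus X$, put

$$x_u(I\cup X)=\begin{cases}-t^2&\text{if }(u,I)=(gu_0,gI_*)\text{ for some }g\in H,\\ t&\text{otherwise,}\end{cases}$$

and let $\mu(I)=\mathrm P(I\cup X)\prod_{u\in W\setminus X}x_u(I\cup X)$.

Only the identity fixes $I_*$, so each set in its $H$-orbit has exactly one negative entry. Thus $\mu$ is negative on that orbit and positive elsewhere. Moreover,

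$$\rho:=\beta(\Gamma)-\sum_{I\subsetneq\Gamma}\mu(I)=|H|\,\mathrm P(I_*\cup X)\,t^{k+1}+O(t^k).$$

Fix $t\ge3\cdot2^{|W|+1}$ large enough that $\rho>0$. Setting $x_u(\Gamma\cup X)=(\rho/\mathrm P(\Gamma\cup X))^{1/k}$ for all $u\in W\setminus X$ solves (9) for $J=\Gamma$.

Next apply Proposition 1 to $\mu$ and $\beta$, and use its solution for the entries $x_v(I\cup X)$ with $v\in\Gamma\setminus I$. This gives (9) for all $J\ne\Gamma$.

Finally, let $J$ be protected and $Y\supsetneq X$. Every $I\subseteq J$ is a proper subset of $\Gamma$, so

$$|T(I\cup X,J\cup Y)|=\frac{|T(I\cup X,J\cup X)|}{\prod_{u\in Y\setminus X}|x_u(I\cup X)|}\le\frac{|T(I\cup X,J\cup X)|}{t}.$$

By (4), the sum in (8) is at most $2\beta(J)/t\le3/t\le2^{-|W|-1}$. This completes the induction. □

Theorems 1 and 2 together give the classification.

**Corollary 1.** *Consider a vocabulary over one population, with at least one predicate of positive arity. Real-valued PLPs are fully expressive at every population size if and only if some predicate has arity at least two.*

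**Example 1.** *Take a positive distribution over $A(X)$, with four individuals, that no real-valued PLP approximates (Buchman & Poole, 2017b, Theorem 2). Add a predicate $\mathit{Friends}(X,Y)$ whose atoms are fair coins, independent of each other and of $A$. By Theorem 2 above, a real-valued PLP represents the joint distribution exactly, although the new predicate carries no information about $A$.*

## 6 PARAMETERS BELOW 1

The construction uses negative table entries, and therefore parameters above 1. We now show that these cannot be avoided in general, unless an auxiliary variable is allowed.

### 6.1 WITHOUT AUXILIARY VARIABLES: NOT FULLY EXPRESSIVE

**Theorem 3.** *Fix a vocabulary over one population, with at least one predicate of positive arity. For all sufficiently large population sizes $n$, PLPs with parameters in $(-\infty,1]$ miss an open set.*

*Proof.* Let $d$ be the largest arity, let $Z$ be the set of atoms of arity zero, and let $r=|Z|$. Put $\delta=2^{-r-1}/|V|$. Consider the nonempty open set of positive exchangeable distributions with

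$$\mathrm P(X)<2^{-r-|V|}\quad\text{and}\quad\mathrm P(X+u)>\delta\qquad\text{for all }X\subseteq Z,\ u\in V\setminus Z.$$

Suppose that one of them is represented. By Lemma 1, the table is positive, so every term of (1) lies in $(0,1]$. Below, each $o(1)$ is bounded in terms of $n$ and the vocabulary alone.

Fix $u\notin Z$. Let $O$ be the set of atoms in the orbit of $u$ that share no individual with $u$, so $|O|\ge n/d-2$. By invariance, $Q_v(X+u)$ has a single value $q_X$ for $v\in O$. Then

$$\delta<\mathrm P(X+u)=T(X+u,V\setminus O)\,q_X^{|O|}\le q_X^{|O|}.$$

Since $1/\delta$ is polynomial in $n$, this gives $q_X\ge1-o(1)$.

Let $\theta_u=\sum_{X\subseteq Z}T(X+u,Z+u)$. For a fixed $j$ and large $n$, choose atoms $u_1,\dots,u_j$ in the orbit of $u$, no two of which share an individual. In the equation for $Z\cup\{u_1,\dots,u_j\}$, keep only the terms of the interpretations $X+u_i$. This gives $j\,\theta_u\,(1-o(1))^{j-1}\le1$. As $j$ is arbitrary, $\theta_u=o(1)$.

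Put $\tau_X=T(X,Z)$. The equations for $Z$ and $Z+u$ read

$$\sum_{X\subseteq Z}\tau_X=1,\qquad\sum_{X\subseteq Z}\tau_XQ_u(X)=1-\theta_u.\tag{10}$$

The orbit $Gu$ has at least $n$ atoms, and $\tau_XQ_u(X)^{|Gu|}=T(X,Z\cup Gu)\le1$. Hence

$$\tau_XQ_u(X)\le\tau_X^{1-1/n}\le\tau_X+1/n.$$

Choose $X_0$ with $\tau_{X_0}\ge2^{-r}$. Using this bound for the other terms of (10) gives

$$\tau_{X_0}Q_u(X_0)\ge\tau_{X_0}-\theta_u-2^r/n.$$

So for large $n$, we have $Q_u(X_0)\ge1/2$ for every $u\notin Z$. But then $\mathrm P(X_0)=\tau_{X_0}\prod_{u\notin Z}Q_u(X_0)\ge2^{-r-|V|}$, a contradiction. □

### 6.2 WITH ONE AUXILIARY ATOM: FULLY EXPRESSIVE

**Theorem 4.** *For any vocabulary and any fixed populations, let $\mathrm P$ be a positive exchangeable distribution, and let $z$ be a new atom of arity zero. There is a PLP over $V+z$, with real parameters below 1, whose distribution is positive and has marginal $\mathrm P$ on $V$. For some $t>1$, its ground rules are*

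$$1-1/t:\ v\qquad\text{and}\qquad1-t:\ v\leftarrow z\qquad(v\in V),$$

*together with rules whose head is $z$. If $\mathrm P$ is rational, the parameters can be taken rational.*

*Proof.* For proper subsets $I$ and $J$ of $V$, define

$$M(J)=\frac{1-\sum_{I'\subseteq J}\mathrm P(I')}{t^{|V\setminus J|}-1},\qquad\lambda(I)=\sum_{J'\subseteq I}(-1)^{|I\setminus J'|}M(J'),$$

and put $\lambda(V)=\mathrm P(V)/2$. By Möbius inversion, $\sum_{I\subseteq J}\lambda(I)=M(J)$ for $J\ne V$. For $I\ne V$, as $t\to\infty$,

$$t^{|V\setminus I|}\lambda(I)\to1-\sum_{I'\subseteq I}\mathrm P(I')>0.$$

So we can fix an integer $t>1$ with $0<\lambda(I)<\mathrm P(I)$ for all $I$. Then $\mathrm P'(I)=\lambda(I)$ and $\mathrm P'(I+z)=\mathrm P(I)-\lambda(I)$ define a positive distribution with marginal $\mathrm P$.

Let $\pi(I)=(1-1/t)^{|I|}\,t^{-|V\setminus I|}$. For $I\subseteq V$ and $v\in V\setminus I$, take the positive invariant table

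$$Q_v(I)=1/t,\qquad Q_v(I+z)=1,\qquad Q_z(I)=\lambda(I)/\pi(I).$$

We check (1) for $\mathrm P'$. For $J\subseteq V$, the left side is $t^{|V\setminus J|}\sum_{I\subseteq J}\pi(I)=1$. For $J+z$, it is

$$\big(t^{|V\setminus J|}-1\big)\sum_{I\subseteq J}\lambda(I)+\sum_{I\subseteq J}\mathrm P(I)=1.$$

Lemma 1 turns the table into a program of the stated form. All operations used are rational. □

Negative parameters remain necessary. With parameters in $[0,1]$, every atom is an increasing function of independent choices. Any two atoms are then nonnegatively correlated (Harris, 1960), however many auxiliary variables are used.

## 7 CONCLUSIONS

For positive distributions over one population, the need for complex rule probabilities is confined to vocabularies whose largest arity is one. A single binary predicate removes it at every population size, and so does a single auxiliary atom. Restricting programs to BCF brings it back at large sizes, for every vocabulary with a predicate of positive arity.

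These are results about what can be represented. Our programs depend on the population size, may have exponentially many rules, and may have very large parameters.

Two questions remain. How small can the parameters in Theorem 2 be made? And what is the exact condition for several populations? For full expressiveness at all sizes, Theorem 1 shows that each population in use must occur twice in some predicate, and Theorem 2 shows that being linked suffices. We have not settled the vocabularies in between.

## References

Ball, Frank. A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. *Advances in Applied Probability*, 18(2):289–310, 1986.

Buchman, David and Poole, David. Negation without negation in probabilistic logic programming. In *KR*, pp. 529–532, 2016.

Buchman, David and Poole, David. Negative probabilities in probabilistic logic programs. *International Journal of Approximate Reasoning*, 83:43–59, 2017a.

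Buchman, David and Poole, David. Why rules are complex: Real-valued probabilistic logic programs are not fully expressive. In *UAI*, 2017b.

De Raedt, Luc, Kimmig, Angelika, and Toivonen, Hannu. ProbLog: A probabilistic Prolog and its application in link discovery. In *IJCAI*, pp. 2462–2467, 2007.

Díez, Francisco J. and Galán, Severino F. An efficient factorization for the noisy max. *International Journal of Intelligent Systems*, 18(2):165–177, 2003.

Harris, Theodore E. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

Kuželka, Ondřej. Complex Markov logic networks: Expressivity and liftability. In *UAI*, PMLR 124, 2020.

Lefèvre, Claude and Picard, Philippe. A non-standard family of polynomials and the final size distribution of Reed-Frost epidemic processes. *Advances in Applied Probability*, 22(1):25–48, 1990.

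Poole, David. The independent choice logic for modelling multiple agents under uncertainty. *Artificial Intelligence*, 94:7–56, 1997.

Sato, Taisuke and Kameya, Yoshitaka. PRISM: A symbolic-statistical modeling language. In *IJCAI*, pp. 1330–1335, 1997.

Van den Broeck, Guy, Meert, Wannes, and Darwiche, Adnan. Skolemization for weighted first-order model counting. arXiv:1312.5378, 2013.
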